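# Risk monotonization revisited: A short proof of the upper bound, a counterexample to equality, and a repair

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and summary of results

When the number of features $p$ is comparable to the sample size $n$, more data can increase the risk of a prediction procedure; see, e.g., [1, 2]. Known remedies include optimal ridge tuning in certain linear models [3] and wrappers for classifiers [4, 5]. The remedy of [6], developed at length in [7] and extended to bagging in [8], fits the procedure on subsamples of many sizes and selects one fit by cross-validation. Suppose that the risk of the base procedure converges in probability to a profile $R^{\det}$, and that the loss satisfies a moment condition. The main theorem of [6] (Theorem 2 there) asserts that, as $p/n\to\gamma$, the risk of the selected fit converges in probability to
$$r(\gamma):=\inf_{\zeta\in[\gamma,\infty]}R^{\det}(\zeta).$$
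This note asks: *how little is needed to prove this?*

**The two-sided statement printed in [6] is false, so we cannot prove it as written.** We prove the following, under the hypotheses of [6] and with a test set of size $\log n\ll n_{\rm te}\ll n$ (a choice that [6] leaves implicit).

- The selected risk is asymptotically at most $r(\gamma)$. It converges to $r(\gamma)$ exactly when the best candidate is asymptotically no better than $r(\gamma)$ (Theorem 2).
- This last condition can fail, even with bounded losses (Proposition 3).
- With different subsamples and a stopping rule, the full two-sided conclusion holds. The moment condition is then imposed on the new candidates, and no rate of convergence is needed (Theorem 4).

The closest earlier result is the upper bound in [7, Theorem 3.11], which our counterexample does not contradict. The development in [7] treats additive and multiplicative errors separately, and includes regularity results for the profile and lemmas on space-filling grids and subsequences (Proposition 3.10 and Sections S.6.1–S.6.4 there). Our proof of the upper bound needs none of this. We measure risk on the scale $x/(1+x)$, where one inequality covers both moment conditions and diverging risks. We then compare the selected fit with a *single* candidate, so neither a minimizer nor continuity of the profile is required.

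Section 2 proves the cross-validation bounds from Chebyshev's inequality. Section 3 gives the short proof and the counterexample, and Section 4 gives the repair.

## 2 Cross-validation and model selection on one scale

Let $\mathcal D_n$ consist of $n\ge2$ i.i.d. observations from a law $P$ on $\mathbb R^p\times\mathbb R$. For a loss $\ell\ge0$, let $R(f):=\int\ell(y,f(x))\,dP$. Split $\mathcal D_n$ into $\mathcal D_{\rm tr}$ and $\mathcal D_{\rm te}$, of sizes $n_{\rm tr}$ and $n_{\rm te}$. All splits, batches and subsamples are chosen independently of the observed values. For finitely many predictors $\widehat f^\xi$, $\xi\in\Xi$, trained on $\mathcal D_{\rm tr}$, put
$$R_\xi:=R(\widehat f^\xi),\qquad \sigma_\xi^2:=\int\ell(y,\widehat f^\xi(x))^2\,dP.$$

Assume $B:=\lceil8\log(|\Xi|n^3)\rceil\le n_{\rm te}$, and divide $\mathcal D_{\rm te}$ into $B$ batches of size at least $b:=\lfloor n_{\rm te}/B\rfloor$. Let $\widehat R_\xi$ be a median of the $B$ batch averages of the loss of $\widehat f^\xi$. Let $\widehat\xi$ minimize $\widehat R_\xi$, and set $\widehat f^{\rm cv}:=\widehat f^{\widehat\xi}$. As in [6], define
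$$\Delta^{\rm add}_n:=\max_\xi|\widehat R_\xi-R_\xi|,\quad \Delta^{\rm mul}_n:=\max_\xi\frac{|\widehat R_\xi-R_\xi|}{R_\xi},\quad \widehat\sigma_\Xi:=\max_\xi\sigma_\xi,\quad \widehat\kappa_\Xi:=\max_\xi\frac{\sigma_\xi}{R_\xi}.$$
We take $0/0=0$, set all four quantities to $\infty$ if some $R_\xi=\infty$, and regard a bound with an infinite factor as vacuous. The next result is Theorem 1 of [6], with explicit constants.

**Theorem 1.** *The selected predictor satisfies*
$$R(\widehat f^{\rm cv})\le\min_\xi R_\xi+2\Delta_n^{\rm add}\qquad\text{and}\qquad R(\widehat f^{\rm cv})\le\frac{1+\Delta_n^{\rm mul}}{(1-\Delta_n^{\rm mul})_+}\min_\xi R_\xi.$$
*Let $\varepsilon_n:=29\sqrt{\log(|\Xi|n)/n_{\rm te}}$. With probability at least $1-n^{-3}$, both $\Delta_n^{\rm add}\le\varepsilon_n\widehat\sigma_\Xi$ and $\Delta_n^{\rm mul}\le\varepsilon_n\widehat\kappa_\Xi$.*

*Proof.* For every $\xi$, the inequality $\widehat R_{\widehat\xi}\le\widehat R_\xi$ gives
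$$R_{\widehat\xi}-\Delta_n^{\rm add}\le R_\xi+\Delta_n^{\rm add},\qquad(1-\Delta_n^{\rm mul})R_{\widehat\xi}\le(1+\Delta_n^{\rm mul})R_\xi.$$

Now condition on everything except the test observations. Fix $\xi$ with $0<\sigma_\xi<\infty$, the other cases being trivial. By Chebyshev's inequality, a batch average misses $R_\xi$ by more than $4\sigma_\xi/\sqrt b$ with probability at most $1/16$. If the median does so, then so do at least $B/2$ of the independent batches. This has probability at most $2^B16^{-B/2}=2^{-B}\le1/(|\Xi|n^3)$.

Since $b\ge n_{\rm te}/(2B)$ and $B\le26\log(|\Xi|n)$, we have $4/\sqrt b\le\varepsilon_n$. Hence, with probability at least $1-n^{-3}$, $|\widehat R_\xi-R_\xi|\le\varepsilon_n\sigma_\xi$ for all $\xi$. Both bounds follow. ∎

Let $\phi(x):=x/(1+x)$ and $\phi(\infty):=1$, so that $\phi$ is an increasing homeomorphism from $[0,\infty]$ to $[0,1]$. Since $|\phi(x)-\phi(y)|\le|x-y|/(1+y)$ for finite $x,y\ge0$,
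$$\Delta_n:=\max_\xi|\phi(\widehat R_\xi)-\phi(R_\xi)|\le\min(\Delta_n^{\rm add},\Delta_n^{\rm mul}).\tag{1}$$
Since $\widehat\xi$ also minimizes $\phi(\widehat R_\xi)$,
$$0\le\phi(R(\widehat f^{\rm cv}))-\min_\xi\phi(R_\xi)\le2\Delta_n.\tag{2}$$

**Remarks:** The proof of Theorem 1 is the classical median-of-means argument (see [9]). We include it for completeness and claim no novelty for it.

## 3 Risk monotonization under proportional asymptotics

Let $P=P_p$ depend on the dimension, and let $\widetilde f$ be a procedure, that is, a measurable map from samples to predictors. Write $R_{m,p}$ for its random risk when it is trained on $m$ i.i.d. observations from $P_p$. Convergence of risks is understood in $[0,\infty]$, which has the usual meaning when the limit is finite. We assume:

- **(A0)** As $n\to\infty$, we have $p/n\to\gamma\in(0,\infty)$, $n_{\rm te}/n\to0$ and $n_{\rm te}/\log n\to\infty$.
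- **(A1)** There is a deterministic $R^{\det}:(0,\infty]\to[0,\infty]$ such that $R_{m,p}\xrightarrow{p}R^{\det}(\zeta)$ whenever $m,p\to\infty$ and $p/m\to\zeta\in(0,\infty]$.
- **(A2)** $\widehat\sigma_\Xi=O_p(1)$ or $\widehat\kappa_\Xi=O_p(1)$.

Conditions (A1) and (A2) are the hypotheses of [6]. The split in (A0) preserves the aspect ratio and makes the error in Theorem 1 vanish. Indeed, if $|\Xi|\le2n$, then $B\le n_{\rm te}$ eventually and $\varepsilon_n\to0$. Thus (A2), Theorem 1 and (1) give
$$\Delta_n\xrightarrow{p}0.\tag{3}$$

The procedure of [6] is as follows. Fix $\nu\in[0,1)$, and let $h:=\lfloor n^\nu\rfloor$ and $\Xi:=\{1,\dots,\lceil n_{\rm tr}/h-2\rceil\}$. Obtain $\widehat f^\xi$ by applying $\widetilde f$ to a random subset of $\mathcal D_{\rm tr}$ of size $n_\xi:=n_{\rm tr}-\xi h$. Return $\widetilde f^{\rm mon}:=\widehat f^{\rm cv}$.

**Theorem 2.** *Assume (A0)–(A2).*

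*(a) For every $a>r(\gamma)$, $\ \mathbb P(R(\widetilde f^{\rm mon})>a)\to0$.*

*(b) $R(\widetilde f^{\rm mon})\xrightarrow{p}r(\gamma)$ if and only if*
$$\mathbb P\big(\min_\xi R_\xi<a\big)\to0\quad\text{for every }a<r(\gamma).\tag{L}$$

*(c) The map $R^{\det}:(0,\infty]\to[0,\infty]$ is continuous, so the infimum $r(\gamma)$ is a minimum.*

*Proof.* (a) Choose $\zeta\in[\gamma,\infty]$ with $R^{\det}(\zeta)<a$. The sizes $n_\xi$ descend in steps of $h$ from $n_{\rm tr}-h$ to at most $2h$. So the sizes that are at least $\sqrt n$ come within $\sqrt n+2h+n_{\rm te}=o(n)$ of every point of $[0,n]$. Among them, let $n_{\xi_n}$ be closest to $n\gamma/\zeta$. Then $n_{\xi_n}\to\infty$ and $p/n_{\xi_n}\to\zeta$, also when $\zeta=\infty$. By (2), (3) and (A1),
$$\phi(R(\widetilde f^{\rm mon}))\le\phi(R_{\xi_n})+2\Delta_n\xrightarrow{p}\phi(R^{\det}(\zeta))<\phi(a).$$

(b) By (2) and (3), $\phi(R(\widetilde f^{\rm mon}))-\phi(\min_\xi R_\xi)\xrightarrow{p}0$. Hence (L) is equivalent to the lower bound that complements (a).

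(c) Let $\zeta_k\to\zeta$ in $(0,\infty]$. By (A1) at $\zeta_k$ and boundedness of $\phi$, there are $m_k,p_k\ge k$ with
$$|\phi(p_k/m_k)-\phi(\zeta_k)|<1/k,\qquad\mathbb E\,|\phi(R_{m_k,p_k})-\phi(R^{\det}(\zeta_k))|<1/k.$$
Then $p_k/m_k\to\zeta$, so (A1) at $\zeta$ forces $\phi(R^{\det}(\zeta_k))\to\phi(R^{\det}(\zeta))$. The minimum exists because $[\gamma,\infty]$ is compact. ∎

**Remarks:** (1) Part (c) is the classical diagonal argument for continuous convergence; compare [7, Proposition 3.10]. It is not used in (a) or (b).

(2) Condition (A2) enters only through (3), so it can be weakened to $\min(\widehat\sigma_\Xi,\widehat\kappa_\Xi)=o_p(\sqrt{n_{\rm te}/\log n})$.

(3) By a union bound, (L) holds if $\max_\xi\mathbb P(R_\xi<a)=o(n^{\nu-1})$ for each $a<r(\gamma)$. It also holds under the uniform approximation $\max_\xi|\phi(R_\xi)-\phi(R^{\det}(p/n_\xi))|\xrightarrow{p}0$, by (c) and $p/n_\xi\ge p/n\to\gamma$. For assumptions of this uniform kind, compare [7, Section 3.3].

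Condition (L) is not automatic. Assumption (A1) allows a fit to be unusually good with small probability, and cross-validation has many chances to find such a fit.

**Proposition 3.** *There are laws $P_p$ and a procedure $\widetilde f$ for squared loss with the following property. For every $\nu\in[0,1)$, under (A0), conditions (A1) and (A2) hold with $R^{\det}\equiv1$, but $\mathbb P(R(\widetilde f^{\rm mon})=0)\to1$.*

*Proof.* Let $X$ be uniform on $[0,1]^p$, let $Y=0$, and let $q_p:=1/\log(p+2)$. On a sample of size $m$, the procedure inspects feature number $m$:
$$\widetilde f(\cdot\,;\mathcal D_m)\equiv\begin{cases}0&\text{if }m\le p\text{ and }\max_{i\le m}X_{i,m}\le q_p^{1/m},\\1&\text{otherwise.}\end{cases}$$
For $m\le p$, its risk is $0$ with probability $q_p$ and is $1$ otherwise. For $m>p$, its risk is $1$. So (A1) holds with $R^{\det}\equiv1$, and $\widehat\sigma_\Xi\le1$.

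Each candidate has constant loss, so $\widehat R_\xi=R_\xi$ and $R(\widetilde f^{\rm mon})=\min_\xi R_\xi$. Different sizes inspect different features, so the $R_\xi$ are independent, however the subsamples overlap. The number $N$ of sizes $n_\xi\le p$ satisfies $N\sim\min(1,\gamma)\,n^{1-\nu}$. Therefore
$$\mathbb P(R(\widetilde f^{\rm mon})=1)=(1-q_p)^N\to0.\qquad∎$$

**Remarks:** Taking $q_p=p^{\nu-1}$ instead gives $\mathbb E\,R(\widetilde f^{\rm mon})\to e^{-\gamma^\nu}$ for $\gamma\le1$. So the rate $o(n^{\nu-1})$ in Remark (3) cannot be relaxed to $O(n^{\nu-1})$. For $\nu>0$ this limit is strictly decreasing in $\gamma$, so even the claimed monotonicity can fail.

## 4 Exact monotonization by early stopping

We now recover the two-sided conclusion without (L). The idea is to fit each size on several subsamples and to stop when the fits first disagree, in the spirit of Lepski's method [10].

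For $k\ge4$, fix integers $1\le j_k\le k-k^{2/3}$ such that the ratios $j_k/k$ are dense in $[0,1]$. One choice is $j_k=\lceil u_k\lfloor k-k^{2/3}\rfloor\rceil$, where $u_k$ is the fractional part of $k\sqrt2$. Let $K:=\lfloor\log_2n\rfloor$.

1. At each stage $k=4,\dots,K$, take $k$ disjoint blocks of size $\lfloor n_{\rm tr}/k\rfloor$ from $\mathcal D_{\rm tr}$. Fit $\widetilde f$ on every union of $j_k$ blocks, listed in a fixed order.
2. Let $\Xi$ index all these fits, so that $|\Xi|\le2n$. Compute $\widehat R_\xi$ as in Section 2.
3. Let $T$ be the first stage $k$ in which two values $\phi(\widehat R_\xi)$ differ by more than $1/k$. Set $T:=K+1$ if there is none.
4. Return a fit $\widetilde f^{\rm stop}$ that minimizes $\widehat R_\xi$ over the stages $k<T$. If $T=4$, return any fit.

**Theorem 4.** *Assume (A0), (A1), and (A2) for this family $\Xi$. Then $R(\widetilde f^{\rm stop})\xrightarrow{p}\min_{\zeta\ge\gamma}R^{\det}(\zeta)$.*

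We use one external result, concentration in Hamming distance [11, Proposition 2.1.1], in the following form. Let $A,A'$ be measurable subsets of a product probability space $(\Omega^k,\mu^{\otimes k})$. If every point of $A$ differs from every point of $A'$ in at least $s$ coordinates, then
$$\mu^{\otimes k}(A)\,\mu^{\otimes k}(A')\le e^{-s^2/k}.\tag{4}$$

*Proof.* Let $L_k$ and $U_k$ be the smallest and largest values of $\phi(R_\xi)$ at stage $k$, and let $\rho:=\phi(r(\gamma))$. A fixed stage has a fixed number of fits, so (A1) gives
$$L_k,\,U_k\xrightarrow{p}\rho_k:=\phi(R^{\det}(\gamma k/j_k))\ge\rho\qquad\text{for each fixed }k.\tag{5}$$
By (3) and (5), $T\to\infty$ in probability.

*Upper bound.* On $\{T>k\}$ we have $\phi(R(\widetilde f^{\rm stop}))\le U_k+2\Delta_n$. The proof of Theorem 2(c) used only (A1), so $R^{\det}$ is continuous, and density gives $\inf_k\rho_k=\rho$. Hence $\phi(R(\widetilde f^{\rm stop}))\le\rho+o_p(1)$.

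*Lower bound.* We may assume $\rho>0$. Fix $0<a<a'<\rho$, and view $\{U_k<a\}$ and $\{L_k\ge a\}$ as sets of values of the $k$ i.i.d. blocks. A point of the first set and a point of the second cannot agree on $j_k$ blocks, since they would then share a fit. Applying (4) with $s=k-j_k\ge k^{2/3}$ yields
$$\mathbb P(U_k<a)\,\mathbb P(L_k\ge a)\le e^{-k^{1/3}}.$$

Let $k_n$ be the first stage with $\mathbb P(L_k\ge a)<1/k$, or $K+1$ if there is none. This index is deterministic, and $k_n\to\infty$ by (5). For $k<k_n$ we have the summable bound $\mathbb P(U_k<a)\le ke^{-k^{1/3}}$. For each fixed $k$, this probability tends to zero by (5). Dominated convergence gives
$$\sum_{4\le k<k_n}\mathbb P(U_k<a)\to0.\tag{6}$$

Next we show that $\mathbb P(T\le k_n)\to1$. Only those $n$ with $k_n\le K$ need consideration, and along them $\mathbb P(L_{k_n}<a)\to1$ by definition. A fit at stage $k_n$ has sample size $m_n$ with $\lfloor n_{\rm tr}/K\rfloor\le m_n\le n$. So $m_n\to\infty$, and every subsequence has a further subsequence along which $p/m_n$ converges to a point of $[\gamma,\infty]$. Applying (A1) to one such fit gives $\mathbb P(U_{k_n}>a')\to1$. With probability tending to one, two values $\phi(\widehat R_\xi)$ at stage $k_n$ therefore differ by at least $a'-a-2\Delta_n>1/k_n$, which forces $T\le k_n$.

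Together with (6), this shows that, with probability tending to one, every stage $k<T$ satisfies
$$L_k\ge U_k-1/k-2\Delta_n\ge a-1/k-2\Delta_n.$$
Fix $k_0$. Use this bound for $k>k_0$ and (5) for $k\le k_0$. With probability tending to one,
$$\phi(R(\widetilde f^{\rm stop}))\ge a-1/k_0-2\Delta_n.$$
Since $a<\rho$ and $k_0$ are arbitrary, (3) completes the proof. ∎

**Remarks:** (1) The procedure uses at most $2n$ fits and requires no knowledge of $P_p$ or $R^{\det}$. Its limiting risk $r(\gamma)$ is non-decreasing in $\gamma$ and at most $R^{\det}(\gamma)$. We make no claim about its finite-sample performance.

(2) Condition (A2) holds for both candidate families if the loss is bounded. It also holds for both if $\sigma_\xi\le CR_\xi$ for every predictor that $\widetilde f$ can return, with $C$ independent of $n$ and $p$.
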